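# Source Risk versus Conditional Label Divergence: A Sharp Threshold in Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-source risk decomposition of Wu et al. (2020) suggests choosing a representation with small source risk and small conditional label divergence. We determine how small the two can be made together, in the worst case over sources without label shift, when every representation is allowed. For $m$ noiseless sources and $K$ classes, the divergence has a threshold $\kappa=2\frac{m-2}{m-1}\ln(m-1)$. It is zero for two sources and exactly one bit for three. Every divergence above $\kappa$ is attainable at a source risk independent of $K$. A divergence $d<\kappa$ forces source risk $(1-d/\kappa+o(1))\ln K$, even when the input distributions are identical. We also find the exact second-order term and the exact blow-up at the threshold, and we extend the result to noisy labels. Finally, the best cross-source risk of Bayes predictors on a shared representation is, in the worst noiseless case, $2\ln m+\ln\ln m+O(1)$. A single predictor achieves $\ln m$.

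## 1 Introduction

A common approach to domain adaptation learns a representation $\phi$ on which a predictor fitted in one domain also works in the others [1, 2]. Wu, Guo, Chen, Liang, Jha and Chalasani [10] analyze it by placing on top of $\phi$ the Bayes predictor $f^e_\phi$ of a source $e$. For cross entropy loss and a target $e_0$, they prove

$$
\max_e R^{e_0}(f^e_\phi\circ\phi)\le
\underbrace{\max_e R^e(f^e_\phi\circ\phi)}_{\text{source risk}}
+\underbrace{\max_{e,e'}\big[\mathrm{KL}^{e,e'}_\phi+\delta^{e,e'}_\phi+\mu^{e,e'}_\phi\big]}_{\text{label divergence and covariate shift}}
+\underbrace{d_\phi(e_0,\mathcal E_{\rm tr})}_{\text{adaptation gap}}. \tag{1}
$$

They observe that Invariant Risk Minimization (IRM) [1] targets the label divergence, while domain adversarial training (DANN) [2] targets the covariate shift.

The first two terms of (1) depend only on the sources, so a learner can optimize them. The decomposition does not say what this optimization can achieve. We therefore ask: *with unlimited data and an unrestricted representation, how much label divergence can be removed, and at what cost in source risk?*

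### 1.1 Overview of the results

**Trading source risk for divergence.** Suppose each input can receive at most $k$ of the $K$ labels across the $m$ sources.

- There is an explicit threshold $\kappa(m,k)$ for the sum of the label divergence and the divergence between representation marginals. Above it, the source risk can be bounded independently of $K$. Below it, the source risk can be forced up to a constant fraction of the risk of random guessing.
- We determine the frontier with exact constants on both sides (Theorem 1). When $m$ divides $k$, which includes the noiseless case, the same frontier holds for the label divergence alone.

**Optimizing the whole bound.** Suppose only that some predictor has risk at most $\lambda$ on every source.

- There is a representation on which every source's Bayes predictor transfers to every other source with excess risk at most $\lambda+\ln m+\ln(\lambda+\ln m)+O(1)$.
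- This cannot be improved beyond the additive constant (Theorem 2).

## 2 Preliminaries

**Sources.** A *family* consists of $m\ge2$ distributions $P_1,\dots,P_m$ on $\mathcal X\times[K]$ with a common label marginal $\pi$. The set $\mathcal X$ is finite, of any size. Input marginals and labeling rules are arbitrary. Source $e$ is *noiseless* if $H_e(Y\mid X)=0$. Logarithms are natural, and $R^e(h)=\mathbb E_e[-\ln h(Y\mid X)]$.

**Representations.** A representation $\phi$ is a Markov kernel from $\mathcal X$ to a standard Borel space. Its output is $\Phi$, with law $\Phi^e$ in source $e$. Equivalently, $\phi$ is a deterministic function of the input and an independent uniform nuisance coordinate. Our lower bounds therefore cover deterministic representations.

**Bayes predictors.** As in [10], $f^e_\phi(\gamma)$ is the law of $Y$ given $\Phi=\gamma$ in source $e$, and

$$\mathrm{KL}^{e,e'}_\phi=\mathbb E_{\gamma\sim\Phi^{e'}}\,d_{\rm KL}\big(f^{e'}_\phi(\gamma)\,\|\,f^e_\phi(\gamma)\big).$$

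Thus

$$R^{e'}(f^e_\phi\circ\phi)=H_{e'}(Y\mid\Phi)+\mathrm{KL}^{e,e'}_\phi. \tag{2}$$

The bracket in (1) equals $R^{e'}(f^e_\phi\circ\phi)-R^e(f^e_\phi\circ\phi)$. None of our results depends on how $f^e_\phi$ is defined outside the support of $\Phi^e$.

## 3 Trading Source Risk for Divergence

### 3.1 An Exact Threshold

**Definition 1 (Source Risk and Total Divergence).** Let $D^{e,e'}_\phi=d_{\rm KL}\big(P_{e'}(\Phi,Y)\,\|\,P_e(\Phi,Y)\big)$, and set

$$S(\phi)=\max_e H_e(Y\mid\Phi),\qquad D(\phi)=\max_{e,e'}D^{e,e'}_\phi .$$

The chain rule, applied in both orders, gives

$$D^{e,e'}_\phi=\mathrm{KL}^{e,e'}_\phi+d_{\rm KL}(\Phi^{e'}\|\Phi^e)=\sum_y\pi(y)\,d_{\rm KL}\big(P_{e'}(\Phi\mid y)\,\|\,P_e(\Phi\mid y)\big). \tag{3}$$

So $D$ measures both the conditional alignment sought by IRM and the marginal alignment sought by DANN.

**Definition 2 (Ambiguity and Frontier).** Let $\mathcal Y(x)=\{y:P_e(x,y)>0\text{ for some }e\}$. A family is *$k$-ambiguous* if $|\mathcal Y(x)|\le k$ for all $x$. For fixed $m,k\ge2$, define

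$$F_K(d)=\sup_{k\text{-ambiguous families}}\ \ \inf_{\phi:\,D(\phi)\le d}S(\phi),\qquad F_\infty(d)=\sup_K F_K(d).$$

Noiseless families are $m$-ambiguous. A constant representation shows that $F_K(d)\le\ln K$. Since labels may be unused, $F_K$ is nondecreasing in $K$.

We use the constants

$$w=(m-1)(k-1),\qquad \ell=\ln w,\qquad \Delta=k(m-1),\qquad \kappa=\frac{(w-1)\ell}{\Delta},\qquad \sigma=\frac{2(w+1)\ell}{w-1},$$

where $\sigma$ is needed only for $w>1$. We write $-a=-2.338\ldots$ for the largest zero of the Airy function $\mathrm{Ai}$. In this section and Appendix A, error terms may depend on $m$ and $k$, but not on the family or the representation.

**Lemma 1 (Tree Representations).** *For every $k$-ambiguous family and every $\theta\in(0,1]$ there is a representation such that, as $\theta\to0$ and uniformly in $K$,*

$$D(\phi)\le\kappa+\Big(\frac{2(w+1)a}{3\Delta}+o(1)\Big)\theta^2,\qquad S(\phi)\le\Big(\frac{2a}3+o(1)\Big)\frac\ell\theta+\ln\frac1\theta+O(1).$$

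The representation grows a random tree of inputs and labels around the observed input. It then moves the root and forgets where it started. Seen from the true label, the tree has the same law in every source. The divergence is thus at most that caused by starting from a different neighbor of that label.

**Lemma 2 (Hard Sources).** *Let $w>1$. For every multiple $K$ of $k$ there is a $k$-ambiguous family with the following property. Put $L=\ln K$ and $\tau=(\sigma L)^{1/3}$. For each fixed $a'\in(0,a)$, as $K\to\infty$, every representation satisfies*

$$S(\phi)+(L-a'\tau)\,\frac{D(\phi)}{\kappa}\ \ge\ L-o(\tau).$$

*If $m$ divides $k$, the sources have identical input marginals. If $k=m$, they are also noiseless.*

The two lemmas match.

**Theorem 1 (Exact Frontier).** *Fix $m,k\ge2$, not both equal to $2$.*

1. *For every $\varepsilon>0$, $F_\infty((1+\varepsilon)\kappa)$ is finite. As $\varepsilon\to0$,*
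$$F_\infty\big((1+\varepsilon)\kappa\big)=(1+o(1))\sqrt{\frac{4a^3\sigma}{27\,\varepsilon}}.$$
2. *As $K\to\infty$, uniformly in $0\le d\le\kappa$,*
$$F_K(d)=\Big(1-\frac d\kappa\Big)\ln K+\frac d\kappa\,a\,(\sigma\ln K)^{1/3}+o\big((\ln K)^{1/3}\big).$$
3. *If $m$ divides $k$, both statements also hold with $\max_{e,e'}\mathrm{KL}^{e,e'}_\phi$ in place of $D(\phi)$. If $k=m$, they hold, for either divergence, with the supremum restricted to noiseless families.*

*In the remaining case $m=k=2$, we have $\kappa=0$ and $F_\infty(d)\le\frac12\ln\frac1d+O(1)$ as $d\to0$.*

### 3.2 Comparison with existing bounds

**The decomposition of [10].** Wu et al. identify the label divergence as a term to regularize, and they analyze representations that make it zero. Theorem 1 gives the worst-case price of reducing it. For $m\mid k$, the hard sources have $\delta^{e,e'}_\phi=\mu^{e,e'}_\phi=0$ for every $\phi$ (Appendix A.3). The whole middle term of (1) is then the quantity bounded in part 3.

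**Other costs of invariance.** The lower bound of Zhao et al. [12] is driven by label shift and vanishes in our setting. Nguyen et al. [5] show that adding domains can only decrease the label information retained under exact class-conditional invariance. Theorem 1 quantifies this loss for approximate invariance and locates the tolerance at which it becomes unbounded.

**Almost invariant measures.** The closest mathematical precedent is the work of Sayag and Shalom [9]. They study the average KL divergence between a measure on a group and its translates by generators. Its infimum is zero for amenable groups and $\frac{r-1}{r}\ln(2r-1)$ for the free group of rank $r$. Our $\kappa$ is the analogous constant for a biregular tree. The new ingredients are the reduction from arbitrary sources, which carry no group action, and the sharp trade-off with entropy on finite instances.

**Scope.** Our results concern population risks in the worst case, and the lower bounds require many classes. When $m\nmid k$, we determine the frontier for $D$ but only bound it above for the label divergence alone.

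### 3.3 Analysis of examples

**Example 1 (Two Sources versus Three).** In the failure example analyzed in [10], a feature is perfectly predictive in both domains and has the same law in both, but the two labels are swapped. For $k=m$, our hard sources are the many-class version: the input is uniform, and each source labels it by its own permutation.

For any two noiseless sources, divergence $d$ costs at most $\frac12\ln\frac1d+O(1)$ in source risk, however many classes there are. For three sources, $w=4$ and $\Delta=6$, so $\kappa=\ln2$. The worst-case source risk is then

- bounded, at a divergence of $1.01$ bits;
- of order $(\ln K)^{1/3}$, at exactly one bit;
- $(\frac12+o(1))\ln K$, at half a bit.

**Example 2 (Sources That Almost Agree).** Give weight $\rho$ to the hard family with $m=k=3$. Give weight $1-\rho$ to one new input with one new label, common to all sources. The labeling rules now agree with probability at least $1-\rho$. Predicting uniformly on $\mathcal Y(x)$ has risk at most $\rho\ln3$ in every source.

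The input marginals still agree, so by (3) each $\mathrm{KL}^{e,e'}_\phi$ is $\rho$ times its value on the hard family. Conditioning on whether $Y$ is the new label shows that $S(\phi)$ is at least $\rho$ times its value there. By Lemma 2, label divergence at most $d$ forces

$$S(\phi)\ge\Big(\rho-\frac d{\ln2}\Big)\ln K-o\big((\ln K)^{1/3}\big).$$

Approximate conditional invariance can thus have unbounded cost even when one predictor is nearly perfect on all sources.

## 4 Optimizing the Multi-Source Bound

We now minimize the cross-source risk (2) itself. No bound on the ambiguity is needed.

**Theorem 2 (Optimal Transfer of Bayes Predictors).** *Let $\Lambda=\lambda+\ln(2m)$.*

1. *If some predictor $h$ has $R^e(h)\le\lambda$ for all $e$, then there is a representation with $H_e(Y\mid\Phi)\le H_e(Y\mid X)+2$ for all $e$ and $D(\phi)\le\Lambda+\ln\Lambda$. Consequently, for all $e,e'$,*
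$$R^{e'}(f^e_\phi\circ\phi)\le H_{e'}(Y\mid X)+\Lambda+\ln\Lambda+2.$$
2. *There is an absolute constant $C_0$ with the following property. For every $m\ge2$ and every multiple $k$ of $m$, some family admits such an $h$ with $\lambda=\ln k$, and yet every representation has a pair $e,e'$ with*
$$R^{e'}(f^e_\phi\circ\phi)\ge H_{e'}(Y\mid X)+\Lambda+\ln\Lambda-C_0.$$
*For $k=m$ this family is noiseless.*

**Corollary 1 (Limit of the Multi-Source Bound).** *Let $\mathcal B(\phi)$ be the sum of the first two terms on the right of (1). The supremum of $\inf_\phi\mathcal B(\phi)$ over all $K$ and all noiseless families of $m$ sources is $2\ln m+\ln\ln m+O(1)$, with an absolute implied constant.*

Predicting uniformly on $\mathcal Y(x)$ has risk at most $\ln m$ on such sources. Requiring every source's Bayes predictor to transfer therefore doubles the worst-case risk, to leading order. A sharper analysis cannot avoid this, because Theorem 2(2) bounds the left side of (1) when the target is one of the sources.

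Cross-source risk is also the objective of Xu and Jaakkola [11] and of Ruan, Dubois and Maddison [8]. The latter show that its optimal average equals the Bayes risk when the domains share a Bayes predictor and the same set of Bayes predictions. Theorem 2 gives the worst-case answer when the labeling rules may disagree and only the label marginal is shared.

## 5 Broader Impact

The results are mathematical. They caution against enforcing a tight invariance constraint in many-class problems without measuring its cost in source risk.

## A Proofs for Section 3

For $\alpha,\beta>0$, let $\mathrm{kl}(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta\ge0$, and set

$$\psi(\alpha,\beta)=(\alpha-\beta)\ln\frac\alpha\beta=\mathrm{kl}(\alpha,\beta)+\mathrm{kl}(\beta,\alpha),\qquad \Xi_w(\alpha,\beta)=w\,\mathrm{kl}(\alpha,\beta)+\mathrm{kl}(\beta,\alpha).$$

These functions are jointly convex and homogeneous of degree one. We extend them to zero arguments by lower semicontinuity. Two elementary facts hold for all real $w\ge1$ and $z$:

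$$\psi(w\alpha,\beta)=(w\alpha-\beta)\ln w+(w-1)(\alpha-\beta)+\Xi_w(\alpha,\beta), \tag{4}$$

$$\mathrm{kl}(\alpha,\beta)\ge\alpha z-\beta(\exp z-1). \tag{5}$$

The first follows by expanding, and the second by maximizing over $z$.

### A.1 The tree construction

The first step is the extreme-point decomposition used for perfect privacy in [7]. Let $\mathcal X_y=\{x:y\in\mathcal Y(x)\}$.

**Lemma 3 (Balanced Groups).** *For each $y$ with $\pi(y)>0$ there is a kernel $Q_y(u\mid x)$ from $\mathcal X_y$ to a finite set with two properties. The output law under $P_e(\cdot\mid y)$ does not depend on $e$. Each set $A_u=\{x:Q_y(u\mid x)>0\}$ has at most $m$ elements.*

*Proof.* Consider the vectors $\xi\in\mathbb R_{\ge0}^{\mathcal X_y}$ with $\sum_xP_e(x\mid y)\xi(x)=1$ for all $e$. They form a bounded polytope that contains the all-ones vector. There are $m$ equality constraints, so each vertex has at most $m$ nonzero coordinates. Write the all-ones vector as a convex combination $\sum_u\nu_y(u)\xi_u$ of vertices, and set $Q_y(u\mid x)=\nu_y(u)\xi_u(x)$. The output law is $\nu_y$ in every source. ∎

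**Growing the tree.** Given $X$, grow a tree of alternating input nodes and label nodes. The root is an input node marked $X$.

- An input node marked $x$ has one label neighbor marked $y$ for each $y\in\mathcal Y(x)$. Its parent, if it has one, counts as one of these.
- A label node marked $y$, with parent marked $x$, independently draws $u\sim Q_y(\cdot\mid x)$. It gets one child marked $x'$ for each $x'\in A_u\setminus\{x\}$.

Then attach unmarked subtrees so that every input node has degree $k$ and every label node has degree $m$. The marked neighbors of any node have distinct marks.

**Moving the root.** A *rerooting rule* assigns to each marked input node $i$ a distribution $r_i$ on input nodes. It must be measurable and must respect isomorphisms of unrooted marked trees. The associated representation grows the tree with root $i$, draws $j\sim r_i$, and outputs the isomorphism class of the marked tree rooted at $j$.

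**Lemma 4 (Rerooting).** *For all $y,e,e'$ with $\pi(y)>0$,*

$$d_{\rm KL}\big(P_{e'}(\Phi\mid y)\,\|\,P_e(\Phi\mid y)\big)\le\mathbb E\,d_{\rm KL}(r_{i'}\|r_i).$$

*Here $i,i'$ are random neighbors of one label node marked $y$ in a random tree. Their marks have laws $P_e(\cdot\mid y)$ and $P_{e'}(\cdot\mid y)$, respectively.*

*Proof.* Condition on $Y=y$, and let $o$ be the neighbor of the root marked $y$. The value $u$ drawn at $o$ has law $\nu_y$ in every source.

Given $u$ and $X$, deleting $o$ leaves one marked branch for each $x\in A_u$. These branches are independent. The branch at $x$ is grown from $x$ using the labels $\mathcal Y(x)\setminus\{y\}$, whether or not $x=X$. Hence, given $u$, the law of the tree seen from $o$ depends on neither $X$ nor $e$.

We may therefore generate $u$ and this tree first, with a law common to all sources. We then choose the original root among the neighbors of $o$, taking the node $i$ marked $x$ with probability $\beta_e(i)=P_e(X=x\mid y,u)$. The output is a function of the tree and $j$. Data processing and joint convexity bound the divergence by

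$$\mathbb E\,d_{\rm KL}\Big(\sum_{i'}\beta_{e'}(i')r_{i'}\,\Big\|\,\sum_i\beta_e(i)r_i\Big)\le\mathbb E\sum_{i,i'}\beta_e(i)\beta_{e'}(i')\,d_{\rm KL}(r_{i'}\|r_i).\qquad∎$$

### A.2 Proof of Lemma 1

Let $A(s)$ be the positive multiple of $\mathrm{Ai}(s-a)$ with $\int_0^\infty A^2=1$. Then $A(0)=0$ and $A''=(s-a)A$. Multiplying this equation by $A$ and by $sA'$ and integrating gives

$$\int A'^2+\int sA^2=a,\qquad \int A'^2=2\int sA^2-a.$$

Hence $\int A'^2=a/3$ and $\int sA^2=2a/3$. The zero at $0$ is simple, so the standard Airy asymptotics give a constant $C_1$ with

$$0<A(s)\le C_1s\exp(-s),\qquad |A'(s)/A(s)|\le C_1(s+1/s)\qquad(s>0). \tag{6}$$

**The rule.** The number of input nodes at distance $2t$ from a given input node is $N_0=1$ for $t=0$, and $N_t=\Delta w^{t-1}$ for $t\ge1$. Put

$$g_t=\theta A(\theta(t+1))^2/Z.$$

Let $r_i$ give mass $g_tw^{1-t}/\Delta$ to each input node at distance $2t$ from $i$, where $Z$ normalizes $r_i$. Half the distance moved is then a random variable $T$ with $\Pr[T=0]=wg_0/\Delta$ and $\Pr[T=t]=g_t$ for $t\ge1$. By Riemann sums,

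$$Z\to1,\qquad g_0=O(\theta^3),\qquad \mathbb ET=(2a/3+o(1))/\theta.$$

**Source risk.** Given $\Phi$ and $T$, the input is one of at most $N_T$ marks. Given the input, the label has at most $k$ values. Since $H(T)\le1+\ln(1+\mathbb ET)$,

$$H_e(Y\mid\Phi)\le H(T)+\mathbb E\ln N_T+\ln k\le\ell\,\mathbb ET+\ln(1/\theta)+O(1).$$

**Divergence.** Let $i\ne i'$ be neighbors of a label node $o$. The measures $r_i$ and $r_{i'}$ agree outside the two branches of $o$ that contain $i$ and $i'$. The branch at $i$ has $w^t$ input nodes at distance $2t$ from $i$, and these are at distance $2t+2$ from $i'$. The other branch is symmetric. Using (4) and $\sum_tg_t=1+O(g_0)$,

$$d_{\rm KL}(r_{i'}\|r_i)=\frac1\Delta\sum_{t\ge0}\psi(wg_t,g_{t+1})=\kappa+O(g_0)+\frac1\Delta\sum_{t\ge0}\Xi_w(g_t,g_{t+1}).$$

Put $s=\theta(t+1)$. Uniformly for $s$ in compact subsets of $(0,\infty)$, Taylor expansion gives

$$\Xi_w(g_t,g_{t+1})=\theta^3\big(2(w+1)A'(s)^2+o(1)\big).$$

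Also $\Xi_w(\alpha,\beta)\le w\max(\alpha,\beta)\ln^2(\alpha/\beta)$. By (6), every term is therefore $O\big(\theta^3(1+s^4)\exp(-2s)\big)$. By dominated convergence the last sum is $(2(w+1)a/3+o(1))\theta^2$. Lemma 4 and (3) finish the proof. ∎

### A.3 The hard family

Let $k\mid K$ and $n=mK/k$. Take $K$ slots of each of $m$ colors, and split them into $n$ groups of $k$ slots. The groups are the inputs. If $m\mid k$, give each group $k/m$ slots of each color.

For each color $e$, match its slots bijectively to the labels. Let $x_e(y)$ be the input that owns the slot matched to $y$. In source $e$, the label $Y$ is uniform and $X=x_e(Y)$.

This family is $k$-ambiguous. Its input marginals are uniform if $m\mid k$, and it is noiseless if $k=m$. The pairs $(x_e(y),y)$ form a bipartite multigraph with input degree $k$ and label degree $m$. Write $N(U)$ for the set of labels adjacent to a set $U$ of inputs. We choose the matchings by the usual union bound for expanders [3].

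**Lemma 5 (Expansion).** *There is $C=C(m,k)$ such that, for every $K$, some choice of matchings satisfies*

$$|N(U)|\ge(k-1-\eta)|U|\quad\text{whenever }0<\eta\le1\text{ and }|U|\le n\exp(-C/\eta).$$

*Proof.* Choose the matchings independently and uniformly, and take $C\ge\ln(2m)$. Fix $U$ of size $1\le s\le n\exp(-C)$, and put $\eta_s=C/\ln(n/s)\le1$.

Reveal the labels of the $ks$ slots of $U$ in turn. Given the past, each repeats an earlier label with probability at most $ks/(K-ks)\le2ms/n\le1$. So more than $(1+\eta_s)s$ repeats occur with probability at most $2^{ks}(2ms/n)^{(1+\eta_s)s}$.

There are at most $(3n/s)^s$ such sets. The failure probability at size $s$ is thus at most $\big(12\cdot2^km^2\exp(-C)\big)^s$, which is at most $4^{-s}$ for large $C$. These bounds sum to less than one. Finally, $s\le n\exp(-C/\eta)$ implies $\eta_s\le\eta$. ∎

Fix such matchings. For a distribution $q$ on the inputs, define

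$$J(q)=\frac1\Delta\sum_y\sum_{e<e'}\psi\big(q(x_e(y)),\,q(x_{e'}(y))\big).$$

**Reduction to one posterior.** Draw the source index $E$ uniformly, so that $X$ is uniform. Let $q$ be the random posterior of $X$ given $\Phi$. With respect to the pooled law of $\Phi$ times counting measure, $P_e(\Phi,Y)$ has density $(m/k)\,q(x_e(y))$. Averaging over the ordered pairs $e\ne e'$ gives

$$D(\phi)\ge\operatorname*{avg}_{e\ne e'}D^{e,e'}_\phi=\mathbb EJ(q). \tag{7}$$

Since $X$ is a function of $(Y,E)$,

$$S(\phi)\ge H(Y\mid\Phi,E)\ge H(X\mid\Phi,E)\ge\mathbb EH(q)-\ln m. \tag{8}$$

If $m\mid k$, all the laws $\Phi^e$ coincide, and the label entropy given $\Phi$ is $H(q)+\ln(k/m)$ in every source. In that case

$$D^{e,e'}_\phi=\mathrm{KL}^{e,e'}_\phi,\qquad\delta^{e,e'}_\phi=\mu^{e,e'}_\phi=0,\qquad H_e(Y\mid\Phi)=H_e(Y\mid X)+\mathbb EH(q). \tag{9}$$

It remains to bound nonnegative combinations of $H(q)$ and $J(q)$ from below. We may assume $q>0$: mixing $q$ with the uniform distribution does not increase $J$, by convexity, and $H$ is continuous.

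**Reduction to one dimension.** Sort the masses as $q_1\ge\dots\ge q_n$, and put $q^*(u)=q_{\lceil u\rceil}$ for $0<u\le n$. Let $V$ be the logarithm of a random variable with density $q^*$. Its density is $p(v)=\exp(v)\,q^*(\exp v)$, and we write $G$ for its distribution function. Since $q_i\le1/i$,

$$H(q)\ge\mathbb EV_+. \tag{10}$$

Assume $w\ge2$. For $0<\eta\le1/4$, put

$$w_\eta=\frac{(m-1)(k-1-\eta)}{1+\eta}\in[6/5,\,w],\qquad\ell_\eta=\ln w_\eta.$$

**Lemma 6 (Rearrangement).** *If $b\le\ln n-C/\eta$, then*

$$\frac{J(q)}\kappa\ge G(b)-O(\eta)-O\big(G(b)-G(b-\ell)\big)+\frac{\mathcal I_{\eta,b}}{(w-1)\ell},$$

*where*

$$\mathcal I_{\eta,b}=\int_{-\infty}^b\Xi_{w_\eta}\big(p(v-\ell_\eta),p(v)\big)\,dv.$$

*Proof.* For $\alpha\ge\beta>0$,

$$\psi(\alpha,\beta)=\iint_{0<s<t}\mathbf 1\{\beta\le s,\ t<\alpha\}\Big(\frac1s+\frac1t\Big)\,ds\,dt. \tag{11}$$

So $\Delta J(q)=\iint_{0<s<t}M(s,t)(1/s+1/t)\,ds\,dt$, where $M(s,t)$ counts the triples $(y,e,e')$ with $q(x_e(y))>t$ and $q(x_{e'}(y))\le s$.

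Let $U_t=\{x:q(x)>t\}$, and let $\deg_s(y)$ count the edges from $y$ to $U_s$. Since $U_t\subseteq U_s$,

$$M(s,t)\ge\sum_{y\in N(U_t)}\big(m-\deg_s(y)\big)\ge(m-1)|N(U_t)|-\big(k|U_s|-|N(U_s)|\big).$$

If $|U_s|\le\exp b$, Lemma 5 now gives $M(s,t)\ge(w_\eta|U_t|-|U_s|)_+$.

Consider the set of $u\in(0,\exp b]$ with $q^*(u/w_\eta)>t$ and $q^*(u)\le s$. It is the interval $|U_s|<u\le\min(\exp b,\,w_\eta|U_t|)$, which is empty if $|U_s|>\exp b$. Its length is therefore always at most $M(s,t)$. Integrating and applying (11) again,

$$\Delta J(q)\ge\int_0^{\exp b}\psi\big(q^*(u/w_\eta),q^*(u)\big)\,du=\int_{-\infty}^b\psi\big(w_\eta\,p(v-\ell_\eta),p(v)\big)\,dv.$$

By (4), the last integral equals

$$(w_\eta-1)\ell_\eta\,G(b)-(w_\eta\ell_\eta+w_\eta-1)\big(G(b)-G(b-\ell_\eta)\big)+\mathcal I_{\eta,b}.$$

Divide by $\Delta\kappa=(w-1)\ell$, and use $w_\eta=w-O(\eta)$ and $\ell_\eta\le\ell$. ∎

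### A.4 Proof of Lemma 2

Error terms here may also depend on $a'$. They are uniform in $q$.

**Step 1: a test function.** Let $W(s)=\mathrm{Ai}(s-a')+\epsilon\,\mathrm{Bi}(s-a')$, where $\mathrm{Bi}$ is the second Airy function. Since $a'<a$, a small $\epsilon>0$ makes $W$ positive on $[0,\infty)$ with $W'(a')<0$. Since $W(s)\to\infty$, there is $s_0>a'$ with $W'(s_0)=0$.

Let $\chi=-2W'/W$ on $[0,s_0]$, and $\chi=0$ afterwards. Let $\zeta(s)=a'-s$ on $[0,s_0]$, let $\zeta$ rise linearly to $0$ on $[s_0,s_0+1]$, and let $\zeta=0$ afterwards. Both functions are Lipschitz with bounded support. The equation $W''=(s-a')W$ gives

$$\chi'-\chi^2/2\ge2\zeta\ \text{ almost everywhere},\qquad\zeta(s)\ge a'-s. \tag{12}$$

**Step 2: the integral term.** Put $B=\ln n-(\ln n)^{1/4}$. Then $B=L-o(\tau)$, and $B\le L$ for large $K$. For $b\in[B/2,B]$, take $\eta=C/(\ln n-b)$, which tends to zero uniformly in $b$. We claim that, uniformly in $b$,

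$$\frac{\mathcal I_{\eta,b}}{(w-1)\ell}\ge\frac\tau B\big(\mathbb E\,\zeta(V_+/\tau)-o(1)\big). \tag{13}$$

Applying (5) at $z$ and at $-z$ gives $\Xi_{w_\eta}(\alpha,\beta)\ge f_+(z)\alpha+f_-(z)\beta$, where

$$f_+(z)=w_\eta z+1-\exp(-z),\qquad f_-(z)=w_\eta(1-\exp z)-z.$$

Put $\theta=\ell_\eta/\tau$, and use this bound at each $v\in[0,b]$ with $z=\theta\chi(v/\tau)$. Both coefficients vanish for $v\ge s_0\tau$. Since $s_0\tau<b-\ell$ for large $K$, no boundary term arises at $b$.

Shift the variable in the $f_+$ term by $\ell_\eta$. The coefficient of $p(v)$ at $v=s\tau\ge0$ is then

$$
\begin{aligned}
f_+\big(\theta\chi(s+\theta)\big)+f_-\big(\theta\chi(s)\big)
&=(w_\eta+1)\Big[\theta\big(\chi(s+\theta)-\chi(s)\big)-\tfrac12\theta^2\chi(s)^2\Big]+O(\theta^3)\\
&\ge2(w_\eta+1)\theta^2\zeta(s)-O(\theta^3).
\end{aligned}
$$

The inequality integrates (12) over $[s,s+\theta]$. The shift also leaves a term of size $O(\theta)\Pr[V<0]$, coming from $v\in[-\ell_\eta,0)$.

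For $v<0$ we have $p(v-\ell_\eta)=p(v)/w_\eta$. The part of $\mathcal I_{\eta,b}$ over $v<0$ is therefore at least $\mathrm{kl}(1,5/6)\Pr[V<0]$. For large $K$ this absorbs any term of size $O(\theta)\Pr[V<0]$. Hence

$$\mathcal I_{\eta,b}\ge2(w_\eta+1)\theta^2\,\mathbb E\,\zeta(V_+/\tau)-O(\theta^3).$$

Claim (13) follows because $\zeta$ is bounded and

$$\frac{2(w_\eta+1)\theta^2}{(w-1)\ell}=(1+o(1))\frac\sigma{\tau^2}=(1+o(1))\frac\tau B.$$

**Step 3: averaging the cutoff.** Average Lemma 6 over uniform $b\in[B/2,B]$. The average of $\eta$ is $O(\ln L/L)$, and the average of $G(b)-G(b-\ell)$ is at most $2\ell/B$. Both are $o(\tau/B)$. The average of $G(b)$ is $\mathbb E\,\omega(V)$, where $\omega(v)=\min\{1,\,2(B-v)_+/B\}$.

Multiply by $B-a'\tau$, and use (10), (13) and $\tau^2/B=o(\tau)$. This gives

$$H(q)+(B-a'\tau)\frac{J(q)}\kappa\ge\mathbb E\big[V_++(B-a'\tau)\,\omega(V)+\tau\zeta(V_+/\tau)\big]-o(\tau).$$

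For large $K$, the expression in brackets is always at least $B$:

- If $V\le B/2$, then $\omega(V)=1$ and $\tau\zeta(V_+/\tau)\ge a'\tau-V_+$.
- If $V>B/2$, the $\zeta$ term vanishes, and $(B-a'\tau)\,\omega(V)\ge(B-V)_+$ because $B-a'\tau\ge B/2$.

Since $J\ge0$ and $L-o(\tau)=B\le L$, we get $H(q)+(L-a'\tau)J(q)/\kappa\ge L-o(\tau)$. Take expectations over $q$ and apply (7) and (8). ∎

### A.5 Proof of Theorem 1

For $w>1$, set $\theta=\ell/\tau$ in Lemma 1, with $\tau$ a free parameter. As $\tau\to\infty$, this yields

$$D(\phi)\le D_\tau=\kappa\Big(1+\frac{\sigma a/3+o(1)}{\tau^2}\Big),\qquad S(\phi)\le S_\tau=\Big(\frac{2a}3+o(1)\Big)\tau.$$

**Part 1.** Finiteness is immediate. Choosing $\tau=(1+o(1))\sqrt{\sigma a/(3\varepsilon)}$ with $D_\tau\le(1+\varepsilon)\kappa$ gives the upper bound.

For the lower bound, choose a multiple $K$ of $k$ such that $\tau=(\sigma L)^{1/3}$ has these same asymptotics. Then $\varepsilon L=(a/3+o(1))\tau$. If $D(\phi)\le(1+\varepsilon)\kappa$, Lemma 2 gives

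$$S(\phi)\ge a'\tau-\varepsilon L-o(\tau)=(a'-a/3-o(1))\tau.$$

Now let $a'\uparrow a$.

**Part 2.** Take $\tau=(\sigma L)^{1/3}$, so that $D_\tau=\kappa\big(1+(a/3+o(1))\tau/L\big)$. Independently of the input, output the tree representation with probability $d/D_\tau$, and a separate constant symbol otherwise. The divergence is at most $d$. The source risk is at most

$$\frac d{D_\tau}S_\tau+\Big(1-\frac d{D_\tau}\Big)L=\Big(1-\frac d\kappa\Big)L+\frac d\kappa\,a\tau+o(\tau).$$

Lemma 2 with $a'\uparrow a$ gives the matching lower bound when $k\mid K$. Monotonicity in $K$ extends it to all $K$.

**Part 3 and the remaining case.** The upper bounds persist because $\mathrm{KL}^{e,e'}_\phi\le D^{e,e'}_\phi$. The lower bounds persist by (9), and the hard family is noiseless when $k=m$. If $m=k=2$, then $\ell=\kappa=0$, and we apply Lemma 1 with $\theta$ a small constant multiple of $\sqrt d$. ∎

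## B Proofs for Section 4

### B.1 Proof of Theorem 2(1)

Use the tree of Appendix A.1 with $k=\max(K,2)$. Finite risk implies $h(y\mid x)>0$ for $y\in\mathcal Y(x)$. For such pairs, put

$$c(x,y)=\ln\frac{2m}{h(y\mid x)}>1.$$

Let $r_i$ be the law of the endpoint of the following walk from $i$. At an input node marked $x$:

1. Draw $y\sim h(\cdot\mid x)$, and stop if $y\notin\mathcal Y(x)$.
2. Propose one of the $m$ neighbors of the adjacent label node marked $y$, uniformly. Stop if the proposed node is unmarked.
3. If it is marked $x'$, move to it with probability $1/(2c(x',y))$ and repeat. Otherwise stop.

**Divergence.** Let $i,i'$ be neighbors of a label node marked $y$, with marks $x,x'$. By the Markov property,

$$r_i\ge\frac{h(y\mid x)}{2m\,c(x',y)}\;r_{i'}.$$

Hence $d_{\rm KL}(r_{i'}\|r_i)\le c(x,y)+\ln c(x',y)$. Lemma 4, (3) and Jensen's inequality give

$$D^{e,e'}_\phi\le\mathbb E_e\,c(X,Y)+\ln\mathbb E_{e'}\,c(X,Y)\le\Lambda+\ln\Lambda.$$

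**Source risk.** Define a decoder that starts at the root of $\Phi$. In each round it stops with probability $1/2$ and outputs the current mark. Otherwise it performs steps 1 and 2 and always accepts the proposed move. It outputs nothing if either step would stop. This defines a sub-probability distribution $g(\cdot\mid\Phi)$ on inputs.

Suppose the encoder's $t$-th move passed through label $y_t$ and entered a node marked $x_t$. The decoder retraces the whole walk backwards and then stops with probability $\frac12\prod_t\exp(-c(x_t,y_t))$. Therefore

$$H_e(X\mid\Phi)\le\mathbb E_e[-\ln g(X\mid\Phi)]\le\ln2+\mathbb E_e\sum_tc(x_t,y_t).$$

Each encoder round adds at most $1/2$ to the sum in conditional expectation, and is followed by another round with probability at most $1/2$. So the expected sum is at most $1$. Thus

$$H_e(Y\mid\Phi)\le H_e(Y\mid X)+H_e(X\mid\Phi)\le H_e(Y\mid X)+2.$$

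The transfer bound follows from (2) and (3). ∎

### B.2 Proof of Theorem 2(2)

Use the hard family, with $h(\cdot\mid x)$ uniform on $\mathcal Y(x)$. By (2), (7) and (9),

$$\operatorname*{avg}_{e\ne e'}\big[R^{e'}(f^e_\phi\circ\phi)-H_{e'}(Y\mid X)\big]=\mathbb E[H(q)+J(q)].$$

It suffices to show that $H(q)+J(q)\ge\Lambda+\ln\Lambda-C_0$ for all positive $q$ once $K$ is large, where $\Lambda=\ln(2mk)$. The case $m=k=2$ is absorbed by $C_0$. We may also assume $H(q)\le2\Lambda$, since otherwise the claim is immediate.

Fix $m,k$ and let $K\to\infty$. Apply Lemma 6 with $b=\frac12\ln n$ and $\eta=2C/\ln n$. By (10) and Markov's inequality, $G(b-\ell)=1-o(1)$. Inequality (5) with $z=\ln(1+v_+)$ gives

$$\mathcal I_{\eta,b}\ge w_\eta\Big(\mathbb E\big[\ln\big(1+(V+\ell_\eta)_+\big)\mathbf 1\{V\le b-\ell_\eta\}\big]-\mathbb EV_+\Big).$$

Also $\Pr[V\le-\ell_\eta/2]=q_1w_\eta^{-1/2}\le w_\eta^{-1/2}$. Since $w/\Delta=1-1/k$ and $\mathbb EV_+\le H(q)$,

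$$H(q)+J(q)\ge\kappa+\Big(1-\frac1k\Big)\big(1-w^{-1/2}\big)\ln\Big(1+\frac\ell2\Big)-o(1).$$

Finally, $\kappa=(1-m/\Delta)\ell\ge(1-2/k)\ell$, and $\Lambda-\ln8\le\ell\le2\ln k$ because $2\le m\le k$. The quantities $\ell/k$ and $\ell w^{-1/2}$ are bounded by absolute constants. The right side is therefore at least $\Lambda+\ln\Lambda-C_0$ for large $K$. ∎

### B.3 Proof of Corollary 1

Write $M(\phi)=\max_{e,e'}R^{e'}(f^e_\phi\circ\phi)$. The identity following (2) gives $M(\phi)\le\mathcal B(\phi)\le S(\phi)+M(\phi)$. Every noiseless family admits $\lambda=\ln m$. Apply Theorem 2(1), which also gives $S(\phi)\le2$, and Theorem 2(2) with $k=m$. ∎

## C More Related Work

Several of our techniques have earlier counterparts. Sayag and Shalom [9] show that a group's action on itself is the hardest to make almost invariant. Lemma 4 plays that role for arbitrary sources. They also use tangent bounds for divergences and geometrically stopped walks, as we do in Appendices A.4 and B.1.

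Lemma 6 follows the level-set method behind Faber–Krahn inequalities; see Pruss [6] for rearrangement on regular trees. The test function in Appendix A.4 comes from the classical Riccati substitution for a Schrödinger operator with a linear potential.

The form $\Lambda+\ln\Lambda+O(1)$ in Theorem 2 resembles the strong functional representation lemma of Li and El Gamal [4]. That lemma concerns channel simulation and is not used here.
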